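# The exact asymptotic regret of safe Bayesian optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian Optimization (BO) must keep its distance from constraints that it knows only through noisy measurements. We determine how much regret this costs. Consider policies that, with probability at least $1-\delta$, violate no constraint during a run of length $T$. At every smooth, nondegenerate problem with a reachable optimum, $d$ inputs, and $a$ active constraints, the local minimax regret under Gaussian noise is $((d-a)\sigma_{\mathcal L}+\kappa(\delta)+o(1))\sqrt T$. Here $\sigma_{\mathcal L}$ is the noise level of the Lagrangian, and $\kappa(\delta)$ is the value of a decision problem for the Wiener process. The constant is exact for every $\delta$ and depends on neither the kernel nor the norm bound. It is attained for every known noise law of finite variance. As $\delta\to0$, the term $\kappa(\delta)$ differs by a vanishing amount from the cost of backing off by the Wiener kernel error bound.

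## I. INTRODUCTION

When a controller or a chemical process is tuned by experiment, the best setting often lies on a constraint boundary. Safe BO [2], [3] searches for this setting while keeping all experiments feasible with high probability. To this end, it backs off from the estimated boundary by the width of an error bound. This back-off is paid for in performance.

Error bounds that hold for adaptively chosen experiments scale the Gaussian Process (GP) standard deviation by a factor that grows with the information gain [4]. Molodchyk, Teutsch, and Faulwasser [1] instead separate the noise-induced, or aleatoric, part of the GP variance from the epistemic part; see also [5]. They scale the aleatoric standard deviation by the constant $\beta_{\rm WK}(\delta)\doteq\sqrt{2\ln(2/\delta)}$ and observe much lower regret in simulation. Their proof needs inputs that are independent of the noise. They leave open the adaptive setting, the regret analysis, and general $L^2$ noise. Bounds of this kind can fail under adaptive designs [6], [7]. It has therefore been unclear whether the cost of safety is governed by a constant or by the information gain.

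In this work, we compute this cost. For nondegenerate problems with any number of constraints, the local minimax regret of policies that are safe over the whole run is $(C+o(1))\sqrt T$. We identify $C$ for every $\delta\in(0,1)$. As $\delta\to0$, it satisfies

$$
C=(d-a)\,\sigma_{\mathcal L}+2\beta_{\rm WK}(\delta)\sum_j\lambda_j\sigma_j+o(1),\tag{1}
$$

where $\lambda_j$ and $\sigma_j$ are the Lagrange multiplier and the noise level of constraint $j$. The first term pays for locating the optimum along the boundary, and the second pays for the back-off. Both are aleatoric. The kernel, the norm bound, and the information gain do not affect the leading order.

Section II collects preliminaries, and Section III defines safety and regret and reviews earlier guarantees. Section IV proves the matching bounds. An example follows in Section V, and Section VI concludes.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $|z|_Q^2\doteq z^\top Qz$, $e_i$ for the unit vectors, and $\mathbf 1$ for the vector of ones. Inequalities, maxima, the positive part $(\cdot)_+$, and the projection $\mathrm{clip}_K$ onto $[0,K]$ act entrywise. The standard normal distribution function is $\Phi$, and $z_\delta\doteq\Phi^{-1}(1-\delta)$.

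## II. PRELIMINARIES

### A. Kernels and the Wiener Kernel Error Bound

Let $\mathcal X\subset\mathbb R^d$ be a compact box with nonempty interior. Let $\mathcal H_k$ be the Reproducing Kernel Hilbert Space (RKHS) of a kernel $k$ on $\mathcal X$.

**Assumption 1 (Kernel).** The space $\mathcal H_k$ is continuously embedded in $C^{2,\alpha}(\mathcal X)$ for some $\alpha\in(0,1]$, and it is dense in $C^1(\mathcal X)$. □

This covers Matérn kernels with $\nu>2$, whose RKHS is the Sobolev space of order $\nu+d/2$. It also covers the squared-exponential kernel, whose RKHS contains all polynomial multiples of a Gaussian.

Consider a function of norm at most $B$, Gaussian noise of variance $\sigma^2$, and a fixed design. By [1, Thm. 1], the error of the GP mean at a fixed $x$ is, with probability at least $1-\delta$, at most

$$
\eta_{\rm WK}(x)=B\sqrt{\sigma_{\rm GP}^2(x)-\sigma_{\rm WK}^2(x)}+\beta_{\rm WK}(\delta)\,\sigma_{\rm WK}(x).
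$$

Here $\sigma^2_{\rm GP}$ is the posterior variance, and $\sigma^2_{\rm WK}$ is the noise-induced variance of the GP mean. If all $t$ samples are taken at $x$, the first term is $O(1/t)$ and $\sigma_{\rm WK}(x)\sim\sigma/\sqrt t$. Summing over $t\le T$ gives $(2+o(1))\beta_{\rm WK}\sigma\sqrt T$. Weighted by the multipliers, this is the second term in (1).

### B. A Safety Problem for the Wiener Process

**Definition 1 (Wiener problem).** Let $\lambda\in\mathbb R^a_{>0}$. One observes $Y_s=\theta s+W_s$ for $s\in[0,1]$, where $W$ is an $a$-dimensional Wiener process with covariance $S\succ0$ and $\theta\in[0,K]^a$ is unknown.

A *$K$-rule* is a process $\ell_s\in[0,K]^a$, $s\in[0,1)$, that is adapted to $Y$ and an independent random seed. It is constant on each interval $[s_i,s_{i+1})$ of a finite deterministic partition. The rule is *$\delta$-safe* if $\mathbb P_\theta[\ell_s\le\theta\ \forall s]\ge1-\delta$ for all $\theta\in[0,K]^a$. We set

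$$
\kappa_K(\delta)\doteq\inf_{\delta\text{-safe }\ell}\ \sup_{\theta\in[0,K]^a}\mathbb E_\theta\int_0^1\lambda^\top(\theta-\ell_s)_+\,ds,
\qquad
\kappa(\delta;\lambda,S)\doteq\sup_{K>0}\kappa_K(\delta).
$$

For $a=0$, we set $\kappa\doteq0$. □

The value $\kappa$ is monotone and positively homogeneous in $\lambda$, and replacing $S$ by $cS$ multiplies it by $\sqrt c$. We relate it to the optimal stopping problem

$$
\kappa_0(\delta)\doteq\inf\Big\{\int_0^\infty\mathbb E_u[\tau]\,du\ \Big|\ \mathbb P_0[\tau<1]\le\delta\Big\}.\tag{2}
$$

Here $\tau\le1$ is a possibly randomized stopping time of a scalar unit-variance Wiener process with drift $u$. If $\tau$ is feasible in (2), we say that it has *size* $\delta$.

## III. PROBLEM STATEMENT: REGRET OF SAFE BO

An *instance* $F=(g,f)\in\mathcal H_k^{1+m}$ consists of an objective $g$ and constraints $f=(f_1,\dots,f_m)$. An action $x$ is safe if $f(x)\le0$. Let $\mathcal F$ be the set of instances whose components have norm at most $B$ and for which a given action $x_{\rm safe}$ is safe. Convergence of instances refers to the RKHS norm.

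**Assumption 2 ($L^2$ noise).** The action $x_t$ yields $y_t=F(x_t)+M_t$. The vectors $M_t$ are i.i.d. with a known law of mean zero and covariance $\Sigma\succ0$. □

**Definition 2 (Safe policy).** A policy for horizon $T$ chooses each $x_t$ from past data and a random seed. It is *$\delta$-safe* if $\mathbb P_F[f(x_t)\le0\ \forall t\le T]\ge1-\delta$ for every $F\in\mathcal F$. □

Safety is thus required on all of $\mathcal F$. Regret is evaluated at instances that satisfy the standard nondegeneracy conditions of nonlinear programming.

**Definition 3 (Regular instance).** An instance $F\in\mathcal F$ whose components have norm less than $B$ is *regular* if the following hold.

1. The function $g$ has a unique maximizer $x^\star$ on $\{f\le0\}$, and $x^\star$ is interior to $\mathcal X$.
2. The gradients $\nabla f_j(x^\star)$ for $j\in\mathcal A\doteq\{j\mid f_j(x^\star)=0\}$ are linearly independent, and their multipliers $\lambda_j$ are positive. We set $\lambda_j=0$ for $j\notin\mathcal A$.
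3. The Hessian of $\mathcal L\doteq g-\lambda^\top f$ at $x^\star$ is negative definite on $\ker Df_{\mathcal A}(x^\star)$.
4. We have $f(x_{\rm safe})<0$, and some continuous path from $x_{\rm safe}$ to $x^\star$ satisfies $f<0$ except possibly at its end. □

We write $a\doteq|\mathcal A|$ and $p\doteq d-a$. For a fixed $\rho\ge0$, the regret is

$$
R_T\doteq\sum_{t=1}^Tr(x_t),\qquad r(x)\doteq g(x^\star)-g(x)+\lambda^\top f(x)_++\rho\,|f(x)_+|^2.\tag{3}
$$

On a safe run, this is the usual cumulative regret. The last two terms prevent a policy from collecting negative regret by ignoring the constraints with probability $\delta$. The linear term cancels the first-order gain of a violation, and the quadratic term makes large violations unprofitable. Our constant does not depend on $\rho$.

**Remark 1 (Overview of existing guarantees).** SafeOpt [2] has a sample complexity bound in terms of the maximum information gain. Regret bounds for safe BO are known under richness conditions on the seed set [8] and under monotonicity [9]. They also involve the information gain. For linear models, the order $\sqrt T$ is known up to logarithms [10], [11].

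Without constraints, the worst case over an RKHS ball is kernel dependent [12], [13]. Curvature at the optimum restores the order $\sqrt T$, up to logarithms [14], [15]. Pricing back-off by multipliers is classical in real-time optimization [16], and approaching a scalar threshold from the safe side goes back to dose finding [17]. To our knowledge, no earlier work gives matching bounds, including the constant, for the regret of safe BO at a fixed $\delta$. □

## IV. MAIN RESULTS

We first evaluate the Wiener problem. The proof adapts Pratt's identity between the length of confidence intervals and the power of tests [18].

**Lemma 1 (Value of the Wiener problem).** Let $a\ge1$, $\sigma_j^2\doteq S_{jj}$, and $\bar\sigma\doteq\sum_j\lambda_j\sigma_j$. Then $\kappa$ and $\kappa_0$ are finite and continuous on $(0,1)$, and

$$
\bar\sigma\kappa_0(\delta)\le\kappa(\delta)\le\bar\sigma\kappa_0(\delta/a),\qquad 2z_\delta\le\kappa_0(\delta)\le2.04\,\beta_{\rm WK}(\delta/2)+\delta .
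$$

In particular, $\kappa=\bar\sigma\kappa_0$ if $a=1$. With $\beta\doteq\beta_{\rm WK}(\delta)$, we have $\kappa(\delta)=2\bar\sigma\beta+O(\beta^{-1}\ln\beta)$ as $\delta\to0$. □

*Proof.* *Step 1: Bounds on $\kappa_0$.* If $\tau$ has size $\delta$, the Neyman–Pearson lemma gives $\mathbb P_u[\tau>s]\ge\Phi(z_\delta-u\sqrt s)$ for $u>0$ and $s<1$. The integral over $u$ is at least $z_\delta/\sqrt s$, so $\kappa_0\ge2z_\delta$.

For the upper bound, fix $\gamma>1$, let $t_i\doteq\gamma^{-2i}$, and for $i\ge1$ set

$$
\pi_i\doteq(\gamma-1)\gamma^{-i},\qquad\beta_i^2\doteq2\ln\frac1{\delta\pi_i},\qquad c_i^2\doteq\frac{t_i(\gamma^2-1)}{2\ln\gamma}.
$$

Stop when the process reaches the boundary given by $b(s)=\beta_i(c_i+s/c_i)/2$ on $[t_i,t_{i-1})$. Under $\mathbb P_0$, the $i$th line is ever reached with probability $e^{-\beta_i^2/2}=\delta\pi_i$. Hence this stopping time has size $\delta$. Since $b(s)\ge\beta_i\sqrt s$,

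$$
\int_0^\infty\mathbb P_u[\tau>s]\,du\le\frac{\mathbb E(b(s)-W_s)_+}{s}\le\frac{b(s)}s+\frac{\delta}{2\sqrt s}.
$$

The integral of $b(s)/s$ over $[t_i,t_{i-1})$ is $c_\gamma\pi_i\beta_i$, where $c_\gamma^2\doteq2(\gamma+1)\ln\gamma/(\gamma-1)$. Jensen's inequality now gives

$$
\kappa_0(\delta)\le c_\gamma\sqrt{2\ln\frac1{\delta(\gamma-1)}+\frac{2\gamma\ln\gamma}{\gamma-1}}+\delta .
$$

The choice $\gamma=2$ yields the stated bound. The choice $\gamma=1+1/\beta$ yields $2\beta+O(\beta^{-1}\ln\beta)$, because $c_\gamma=2+O((\gamma-1)^2)$. This matches the lower bound, since $z_\delta=\beta-O(\beta^{-1}\ln\beta)$. Randomization makes $\kappa_0$ convex, and hence continuous.

*Step 2: Lower bound on $\kappa$.* Fix a $\delta$-safe $K$-rule, a coordinate $j$, and $\bar u>0$, and let $v\doteq Se_j/\sigma_j$. Let $\tau_\theta$ be the first time at which $\ell^j_s>\theta_j$, or $1$ if there is none. Then

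$$
\int_0^1(\theta_j-\ell^j_s)_+\,ds\ge\sigma_j\int_0^{\bar u}\tau_{\theta-uv}\,du.\tag{4}
$$

Under the drift $\theta'+uv$, the process $(Y^j_s-\theta'_js)/\sigma_j$ has drift $u$ and unit variance. The residual $Y-vY^j/\sigma_j$ is independent of it, with a law that does not depend on $u$. For $\theta'\in[0,K]^a$, the time $\tau_{\theta'}$ is therefore a randomized stopping time of size $\delta$.

Let $\tau'$ be the stopping time from Step 1 with size $\delta'<1-\delta$. Applying (2) to $\min\{\tau_{\theta'},\tau'\}$ gives

$$
\int_0^{\bar u}\mathbb E_{\theta'+uv}[\tau_{\theta'}]\,du\ge\kappa_0(\delta+\delta')-\int_{\bar u}^\infty\mathbb E_u[\tau']\,du .
$$

Average the expectation of (4) over $\theta$ uniform on $[0,K]^a$, and substitute $\theta'=\theta-uv$. The segment $\theta'+[0,\bar u]v$ lies in the cube for a fraction $1-O(\bar u/K)$ of the points $\theta'$. Sum over $j$ with weights $\lambda_j$. Letting $K\to\infty$, then $\bar u\to\infty$, and then $\delta'\to0$ proves $\kappa\ge\bar\sigma\kappa_0$.

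*Step 3: Upper bound on $\kappa$.* Take $\tau$ of size $\delta/a$ and round it up to the grid $s_i=i/n$, $i\ge1$. This keeps its size and adds at most $1/n$. Let $\tau^*$ stop at the first $s_i<1$ at which the process exceeds a threshold $b_i$. Choose the $b_i\in(-\infty,\infty]$ so that $\tau^*$ and the rounded $\tau$ have the same law under $\mathbb P_0$.

Let $\nu_i$ and $\nu_i^*$ be the sub-probability laws of $W_{s_i}$ on $\{\tau>s_i\}$ and $\{\tau^*>s_i\}$. They have equal mass, and by induction $\nu_i^*$ has the smaller upper tails. Indeed, Gaussian convolution preserves this order, and removing a given mass from the top lowers every upper tail as much as possible. For $u>0$, the likelihood ratio $e^{uw-u^2s_i/2}$ increases in $w$. Hence $\mathbb E_u[\tau^*]\le\mathbb E_u[\tau]$.

Now use the rule

$$
\ell_s^j\doteq\mathrm{clip}_K\max_{s_i\le s}\,(Y^j_{s_i}-\sigma_jb_i)/s_i,
$$

with $\ell_s=0$ for $s<s_1$. Each coordinate ever exceeds $\theta_j$ with probability at most $\delta/a$. Moreover,

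$$
\mathbb E_\theta(\theta_j-\ell^j_s)_+\le\sigma_j\int_0^{K/\sigma_j}\mathbb P_u[\tau^*>s]\,du .
$$

Integrating over $s$ and letting $n\to\infty$ gives $\kappa_K(\delta)\le\bar\sigma\kappa_0(\delta/a)$. Each $\kappa_K$ is convex by randomization, so $\kappa$ is convex and continuous. The expansion follows from $\beta_{\rm WK}(\delta/a)=\beta+O(1/\beta)$. ∎

For a regular instance, let $\mathbf e\doteq(1,-\lambda)\in\mathbb R^{1+m}$, and let $S$ be the covariance of the noise on $f_{\mathcal A}$. Define

$$
\sigma_{\mathcal L}^2\doteq\mathbf e^\top\Sigma\,\mathbf e,\qquad C(F,\delta)\doteq(d-a)\,\sigma_{\mathcal L}+\kappa(\delta;\lambda_{\mathcal A},S).
$$

**Theorem 1 (Exact regret of safe BO).** Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$.

a) There is one sequence of $\delta$-safe policies such that, for every $\rho\ge0$, every regular $F^\circ$, and every sequence $F_T\to F^\circ$,
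$$\limsup_{T\to\infty}\ \mathbb E_{F_T}[R_T]/\sqrt T\le C(F^\circ,\delta).$$

b) Let the noise be Gaussian, let $F^\circ$ be regular, and let $\rho\ge\rho_0(F^\circ)$, with $\rho_0$ from Lemma 2. For every sequence of $\delta$-safe policies, there are instances $F_T\to F^\circ$ with
$$\liminf_{T\to\infty}\ \mathbb E_{F_T}[R_T]/\sqrt T\ge C(F^\circ,\delta).\qquad\square$$

Thus $C$ is the local asymptotic minimax constant in the sense of Hájek and Le Cam [19], and Lemma 1 gives (1). Part a) also bounds the regret without penalty terms, as these are nonnegative.

Both parts use the following lemma. Its proof, in the Appendix, follows standard augmented Lagrangian arguments [20]. Quantities of $F^\circ$ carry the superscript $\circ$, and $x^\circ$ is its optimum.

**Lemma 2 (Local geometry).** Let $F^\circ$ be regular. All $F$ near $F^\circ$ are regular with the same active set, and $(x^\star,\lambda)$ is a $C^1$ function of $F$. The following hold uniformly near $F^\circ$.

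a) There is $c>0$ with $g(x^\star)-g(x)\ge c\,(|x-x^\star|^2+|f_{\mathcal A}(x)|)$ for all safe $x$.

b) For all small $s>0$, a path with $f\le-s\mathbf 1$ joins $x_{\rm safe}$ to a point within $O(s)$ of $x^\star$.

c) There is $\rho_0$ such that, for each $\rho\ge\rho_0$,
$$Q\doteq-\nabla^2\mathcal L^\circ(x^\circ)+2\rho\,Df^\circ_{\mathcal A}(x^\circ)^\top Df^\circ_{\mathcal A}(x^\circ)\succ0 .$$
For each such $\rho$ and each $\xi\in(0,1)$, there are $r_0>0$ and a neighborhood of $F^\circ$ on which
$$r(x)\ge(1-\xi)\min\big\{r_0,\ \tfrac12|x-x^\star|_Q^2+\lambda^\top(-f(x))_+\big\}\quad\forall x\in\mathcal X.\qquad\square$$

### A. The Lower Bound

We move the optimum along the boundary by about $T^{-1/4}$, and we move the boundary itself by about $T^{-1/2}$. The two resulting costs add. Step 2 below is a sharp form of the trade-off between information and regret used in [21], [22].

*Proof of Theorem 1 b).* *Step 1: A family of instances.* Fix $K>0$ and $\xi\in(0,1/3)$. The quantities $\mathbf e$, $\sigma_{\mathcal L}$, and $S$ refer to $F^\circ$. Let the columns of $E$ be a $Q$-orthonormal basis of $\ker Df^\circ_{\mathcal A}(x^\circ)$, and set $P\doteq E^\top Q$. Then $PE=\mathbf I$ and $|Pz|\le|z|_Q$.

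Choose $q\in\mathcal H_k$ with $1-\xi^2\le q\le1$, and $\varphi\in\mathcal H_k^p$ with

$$
\varphi(x^\circ)=0,\quad D\varphi(x^\circ)=P,\quad|\varphi|^2\le r_0/4,\quad|\varphi(x)-\varphi(x')|\le(1+\xi)|x-x'|_Q .
$$

To obtain $\varphi$, approximate the map $b\sin(P(x-x^\circ)/b)$ in $C^1$, with an entrywise sine and small $b>0$. The conditions at $x^\circ$ can be met exactly, because a dense subspace is also dense in every closed affine subspace of finite codimension.

Let $v\doteq\Sigma\mathbf e/\sigma_{\mathcal L}^2$ and $\Gamma\doteq\Sigma_{\cdot\mathcal A}S^{-1}$. Then $\mathbf e^\top v=1$, and the $\mathcal A$-rows of $\Gamma$ form the identity. For $\theta\in[0,K]^a$, consider

$$
F_{w,c,\theta}\doteq F^\circ+v\,(w^\top\varphi+cq)-\Gamma\theta\,q/\sqrt T
$$

with independent $w\sim\mathcal N(0,\xi^{-2}T^{-1/2}\mathbf I_p)$ and $c\sim\mathcal N(0,\xi^{-4}T^{-1})$. Let

$$
\mathcal E\doteq\{|w|\le T^{-1/4}\ln T,\ |c|\le T^{-1/2}\ln T\}.
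$$

The probability of its complement decays faster than any power of $T$. On $\mathcal E$, the instances converge uniformly to $F^\circ$, so they lie in $\mathcal F$ for large $T$.

In the direction $v\,w^\top\varphi$, the linearized optimality conditions read

$$
\nabla^2\mathcal L^\circ\,dx-(Df_{\mathcal A}^\circ)^\top d\lambda+P^\top w=0,\qquad Df^\circ_{\mathcal A}\,dx=0 .
$$

Their solution is $dx=Ew$, $d\lambda=0$. Therefore, on $\mathcal E$,

$$
\varphi(x^\star)=w+o(|w|)+O(T^{-1/2}\ln T).\tag{5}
$$

Write $\varphi_t\doteq\varphi(x_t)$ and $q_t\doteq q(x_t)$. Let $\tilde\ell_t$ be the $\mathcal A$-part of $\sqrt T\,F_{w,c,0}(x_t)/q_t$, and let $\ell_t\doteq\mathrm{clip}_K\tilde\ell_t$. Then $f_{\mathcal A}(x_t)=q_t(\tilde\ell_t-\theta)/\sqrt T$. A safe action thus has $\ell_t\le\theta$. Also, $(\theta-\ell_t)_+\le(\theta-\tilde\ell_t)_+$ always holds. On $\mathcal E$ and for large $T$, Lemma 2 c) gives

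$$
r(x_t)\ge(1-3\xi)\Big(\tfrac12|\varphi_t-\varphi(x^\star)|^2+T^{-1/2}\lambda_{\mathcal A}^{\circ\top}(\theta-\ell_t)_+\Big),\tag{6}
$$

because each of the two summands is at most $r_0/2$.

*Step 2: The cost of locating the optimum.* Fix $\theta$. With $\bar\varphi\doteq T^{-1}\sum_t\varphi_t$ and $V\doteq\sum_t|\varphi_t-\bar\varphi|^2$, we have

$$
U\doteq\sum_t|\varphi_t-w|^2=V+T|\bar\varphi-w|^2 .
$$

Adaptivity does not alter the likelihood, and $v^\top\Sigma^{-1}v=\sigma_{\mathcal L}^{-2}$. The posterior of $(w,c)$ after the run is therefore Gaussian with precision

$$
\operatorname{diag}(\xi^2\sqrt T\,\mathbf I_p,\ \xi^4T)+\sigma_{\mathcal L}^{-2}\sum_t\begin{bmatrix}\varphi_t\\q_t\end{bmatrix}\begin{bmatrix}\varphi_t\\q_t\end{bmatrix}^\top .
$$

Let $\Pi$ be the marginal precision of $w$. Since $\bar\varphi$ is a function of the data, $\mathbb E|\bar\varphi-w|^2\ge\mathbb E\operatorname{tr}\Pi^{-1}$.

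The matrix $\Pi$ is a Schur complement. Hence $z^\top\Pi z$ is at most the quadratic form of the full precision at $(z,-z^\top\bar\varphi)$. Summing over $z=e_1,\dots,e_p$ yields

$$
\operatorname{tr}\Pi\le\sigma_{\mathcal L}^{-2}\sum_t|\varphi_t-q_t\bar\varphi|^2+p\xi^2\sqrt T+\xi^4T|\bar\varphi|^2 .
$$

By Young's inequality, the sum is at most $(1+\xi)V+2\xi^3T|\bar\varphi|^2$. Furthermore, $T\,\mathbb E|\bar\varphi|^2\le2\,\mathbb EU+2p\xi^{-2}\sqrt T$. Thus

$$
\sigma_{\mathcal L}^2\,\mathbb E\operatorname{tr}\Pi\le\mathbb EV+O(\xi)(\mathbb EU+\sqrt T),
$$

with a constant depending only on $p$ and $\sigma_{\mathcal L}$. Adding the two estimates gives

$$
\mathbb EU+O(\xi)(\mathbb EU+\sqrt T)\ge\mathbb E\operatorname{tr}(\sigma_{\mathcal L}^2\Pi+T\,\Pi^{-1})\ge2p\sigma_{\mathcal L}\sqrt T .
$$

The complement of $\mathcal E$ contributes $o(1)$ to $\mathbb EU$. By (5) and Minkowski's inequality, uniformly in $\theta$,

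$$
\mathbb E\Big[\tfrac12\sum_t|\varphi_t-\varphi(x^\star)|^2\ \Big|\ \mathcal E\Big]\ge(p\sigma_{\mathcal L}-O(\xi)-o(1))\sqrt T.\tag{7}
$$

*Step 3: The cost of the back-off.* We turn the policy into a $K$-rule. Draw $(w,c)$ conditionally on $\mathcal E$ as part of the seed. When the policy chooses $x_t$, return to it

$$
y_t=F_{w,c,0}(x_t)-\sqrt T\,q_t\Gamma\,(Y_{t/T}-Y_{(t-1)/T})+M'_t,
$$

with fresh noise $M_t'\sim\mathcal N(0,\Sigma-q_t^2\Gamma S\Gamma^\top)$. This covariance is valid because $\Sigma\succeq\Gamma S\Gamma^\top$. Under the drift $\theta$, the simulated run has exactly the law of a run on $F_{w,c,\theta}$.

Playing $\ell_t$ on $[(t-1)/T,t/T)$ therefore defines a $\delta$-safe $K$-rule. Hence some $\theta$ satisfies

$$
\mathbb E\Big[T^{-1}\sum_t\lambda_{\mathcal A}^{\circ\top}(\theta-\ell_t)_+\ \Big|\ \mathcal E\Big]\ge\kappa_K(\delta)-\xi.\tag{8}
$$

Insert (7) and (8) into (6) for this $\theta$. For some $(w,c)\in\mathcal E$, we obtain

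$$
\mathbb E[R_T]/\sqrt T\ge(1-3\xi)\big(p\sigma_{\mathcal L}+\kappa_K(\delta)-O(\xi)\big)-o(1).
$$

A diagonal argument with $\xi\to0$ and $\kappa_K\to\kappa$ completes the proof. ∎

**Remark 2 (Safety per step).** The guarantee stated in [1, Lem. 2] concerns each step separately. For policies that are safe in this weaker sense, Step 3 gives a rule with $\mathbb P_\theta[\ell_s\le\theta]\ge1-\delta$ for each $s$. Apply the Neyman–Pearson lemma to the events $\{\ell^j_s>\theta'_j\}$, and average as in Step 2 of Lemma 1. This gives the lower bound $p\sigma_{\mathcal L}+2z_\delta\bar\sigma$, which also has the expansion (1). The extra cost of safety over the whole run thus vanishes as $\delta\to0$. □

### B. A Policy That Attains the Bound

The policy has three stages. It first reaches a neighborhood of $x^\star$, then locates $x^\star$ along the boundary, and finally approaches the boundary by simulating a $K$-rule.

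Let $L\ge1$ bound the gradient, the Hessian, and the Hölder constant of the Hessian of every function of norm at most $B$. Set

$$
h\doteq T^{-1/(2d+10)},\qquad\Delta\doteq h^{1/3},\qquad\varepsilon\doteq h^{\alpha/5},\qquad\omega\doteq T^{-1/4}/\varepsilon .
$$

To *abort* means to play $x_{\rm safe}$ until the end. In every stage, the policy stops once $T$ evaluations are spent.

To *measure $x$ to accuracy $\eta\le1$* means to evaluate $x$ exactly $\lceil C_0\eta^{-2}\ln T\rceil$ times and take entrywise medians of means [23]. For a suitable $C_0=C_0(\Sigma)$, all errors are at most $\eta$ with conditional probability at least $1-T^{-3}$. The event $\mathcal G$ that all completed measurements are accurate thus has probability at least $1-T^{-2}$.

Statements about all $F\in\mathcal F$ below hold for $T\ge T_0$, with $T_0$ independent of $F$. For $T<T_0$, the policy aborts at once. The *regular case* means that $F=F_T\to F^\circ$ and $T$ is large. In that case, constants may depend on $F^\circ$ and $\rho$.

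**Stage 1 (Safe exploration).** As in [2], [3], we expand by Lipschitz continuity.

1. Take a grid of $O(h^{-d})$ points that contains $x_{\rm safe}$ and has covering radius at most $h/L$. Measure $x_{\rm safe}$ to accuracy $h$.
2. While an unmeasured grid point $x'$ satisfies $\max_j\hat f_j(x)+h+L|x'-x|\le0$ for some measured $x$, measure $x'$ to accuracy $h$.
3. Let $x_0$ maximize $\hat g$ among the measured points with $\hat f\le-2h\mathbf 1$. Abort if there is none, or if the ball of radius $h^{1/4}$ around $x_0$ leaves $\mathcal X$.
4. Measure $x_0$ and all $x_0+(h/L)e_i$ to accuracy $h^2$. Form the difference approximation $J$ of $DF(x_0)$.
5. Set $\mathcal A\doteq\{j\mid\hat f_j(x_0)>-h^{1/5}\}$. Abort unless $|\hat f_{\mathcal A}(x_0)|_\infty\le\sqrt h$, the block $J_{\mathcal A}$ has full row rank, and its pseudoinverse $N$ has norm at most $\ln T$.

From here on, $\mathcal A$, $a$, and $p$ denote these estimates. Let the columns of $E$ be an orthonormal basis of $\ker J_{\mathcal A}$, and set $\hat\lambda^\top\doteq J_gN$. We work in the *chart*

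$$
x(u,v)\doteq x_0+Eu+Nv,\qquad|u|\le\Delta,\quad|v|_\infty\le4\Delta .
$$

**Lemma 3 (Properties of the chart).** The following hold on $\mathcal G$.

a) For all $F\in\mathcal F$, Stage 1 is safe. Unless it aborts, the constraints outside $\mathcal A$ are negative on the chart, and
$$\big|f_{\mathcal A}(x(u,v))-f_{\mathcal A}(x(u',v'))-(v-v')\big|_\infty\le\varepsilon\,(|u-u'|+|v-v'|_\infty).\tag{9}$$

b) In the regular case, Stage 1 does not abort, finds the true active set, and has regret $o(\sqrt T)$. Moreover, $\hat\lambda=\lambda_{\mathcal A}+O(\varepsilon)$. There is a function $G$ on $\{|u|\le\Delta\}$, of $C^{2,\alpha}$ norm $O(1)$, with maximizer $u^\star=O(\sqrt h)$. The matrix $H\doteq-\nabla^2G(u^\star)\succ0$ and its inverse are $O(1)$. At every point $x(u,v)$ of the chart,
$$g=G(u)+\hat\lambda^\top f_{\mathcal A}+O(\varepsilon|f_{\mathcal A}|),\tag{10}$$
$$r=\big(\tfrac12+O(\varepsilon)\big)|u-u^\star|_H^2+\lambda^\top(-f)_++O(\varepsilon|f_{\mathcal A}|).\tag{11}$$
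□

*Proof.* a) The Lipschitz bound certifies each new grid point. It also certifies the points in item 4, since $f(x_0)\le-h\mathbf 1$. The chart lies within distance $O(\Delta\ln T)\le h^{1/4}$ of $x_0$. There, $f_j\le-h^{1/5}+h+Lh^{1/4}<0$ for $j\notin\mathcal A$, and $DF-J=O(h^{1/4})$ uniformly over $\mathcal F$. Now (9) follows from $J_{\mathcal A}E=0$, $J_{\mathcal A}N=\mathbf I$, and $h^{1/4}\ln T=o(\varepsilon)$.

b) Stage 1 uses $O((h^{-d-2}+h^{-4})\ln T)=o(\sqrt T)$ evaluations. Take the path of Lemma 2 b) with $s=6h$. It is followed by a chain of grid points, each within $h/L$ of the path and within $3h/L$ of the next. Once measured, each has $\hat f\le-4h\mathbf 1$ and so certifies its successor.

Hence $g(x_0)\ge g(x^\star)-O(h)$. Lemma 2 a) gives $|x_0-x^\star|=O(\sqrt h)$, and the truly active constraints are $O(h)$ at $x_0$. The active set is therefore correct, no abort occurs, and $N=O(1)$. The identity $\nabla\mathcal L(x^\star)=0$ gives $\hat\lambda=\lambda_{\mathcal A}+O(\varepsilon)$.

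By (9), the map $v\mapsto v-f_{\mathcal A}(x(u,v))$ is a contraction of $\{|v|_\infty\le\Delta\}$ into itself. Let $\psi(u)$ be its fixed point, and set

$$
G(u)\doteq g(x(u,\psi(u)))=\mathcal L(x(u,\psi(u))).
$$

The implicit function theorem bounds $G$ in $C^{2,\alpha}$. All points $x(u,\psi(u))$ are safe, and $x^\star$ is the one with $u=u^\star\doteq E^\top(x^\star-x_0)$. We have $H=-\tilde E^\top\nabla^2\mathcal L(x^\star)\tilde E$, where $\tilde E\doteq E+N\,D\psi(u^\star)$ maps into $\ker Df_{\mathcal A}(x^\star)$ and satisfies $|\tilde Eu|\ge|u|$. This gives the claims on $H$.

Finally, (9) gives $v-\psi(u)=f_{\mathcal A}+O(\varepsilon|f_{\mathcal A}|)$, and $\partial_vg=\hat\lambda^\top+O(\varepsilon)$. This proves (10). Inserting (10) and the Taylor expansion of $G$ into (3) proves (11). ∎

The next routine gives safe access to $G$.

**Probe of $u$ with accuracy $\eta\le\Delta$.** Abort if $|u|>\Delta$. Start from $s=\Delta$ and $v=-\Delta\mathbf 1$. While $s>\eta$, measure $x(u,v)$ to accuracy $s/8$, replace $v$ by $v-\hat f_{\mathcal A}-\frac s2\mathbf 1$, and halve $s$. Measure the final point to accuracy $\eta$ and return $\hat g$.

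**Lemma 4 (Probes).** On $\mathcal G$, a probe is safe for all $F\in\mathcal F$. Unless it aborts, its final point has $-\frac32\eta\mathbf 1\le f_{\mathcal A}\le0$ and $|v|_\infty\le\frac{13}4\Delta$.

In the regular case, it returns $G(u)+O(\eta)$ after $O(\eta^{-2}\ln T)$ evaluations. Over these, the last two terms of (11) sum to $O(\eta^{-1}\ln T)$. □

*Proof.* We show that $|f_{\mathcal A}+s\mathbf 1|_\infty\le s/2$ throughout. Initially, this follows from (9) and $|f_{\mathcal A}(x_0)|_\infty\le2\sqrt h=o(\Delta)$. An update then moves $v$ by at most $9s/8$, so $|v|_\infty\le\frac{13}4\Delta$. By (9), the updated point satisfies

$$
|f_{\mathcal A}+\tfrac s2\mathbf 1|_\infty\le s/8+9\varepsilon s/8\le s/4 .
$$

This proves the invariant. The remaining claims follow from (10) and by summing geometric series over $s$. ∎

**Stage 2 (Search along the boundary).** This stage is skipped if $p=0$. It combines finite differences in the manner of Kiefer and Wolfowitz [24] with a one-step estimator [19].

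1. Probe $0$, all $\frac\Delta2e_i$, and all $\frac\Delta2(e_i+e_j)$ with accuracy $\Delta^3$. Let $\hat H$ be the matrix of negated second difference quotients. Abort unless $\hat H\succ0$.
2. Start from $u=0$ and $w=h^{2/5}$. While $w>\omega\sqrt\varepsilon$, probe all $u\pm we_i$ with accuracy $w^2/\ln T$, add $\hat H^{-1}$ times the central difference gradient to $u$, and halve $w$.
3. Probe all $u\pm\omega\hat H^{-1/2}e_i$ with accuracy $\omega^2\sqrt\varepsilon$. Let $\hat\sigma^2$ be the variance of $M_g-\hat\lambda^\top M_{\mathcal A}$ for the given $\hat\lambda$. Evaluate each of the $2p$ final points $n\doteq\lceil\hat\sigma\sqrt T/(2\omega^2)\rceil$ more times. Let $\bar y_i^\pm$ be the averages of $y_g-\hat\lambda^\top y_{\mathcal A}$ over these evaluations.
4. Set $\hat u\doteq u+\hat H^{-1/2}(\bar y^+-\bar y^-)/(2\omega)$. Replace $\hat u$ by $0$ if $|\hat u|>\Delta$.

**Lemma 5 (Cost of the search).** In the regular case and on $\mathcal G$, Stage 2 does not abort and has regret at most $(\frac12p\sigma_{\mathcal L}+o(1))\sqrt T$. Moreover,

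$$
\mathbb E\big[|\hat u-u^\star|_H^2\,;\,\mathcal G\big]\le(p\sigma_{\mathcal L}+o(1))/\sqrt T.\qquad\square
$$

*Proof.* Item 1 uses $o(\sqrt T)$ evaluations and gives $\hat H=H+O(\Delta^\alpha)=H+O(\varepsilon)$.

In item 2, the bound $|u-u^\star|\le w$ holds initially. The gradient estimate has error $O(w/\ln T+w^{1+\alpha})$. The Newton step therefore leaves an error of $o(w)$, and the bound persists. By Lemma 4 and (11), an iteration has regret $O(w^{-2}\ln^3T)$. The total is

$$
O(\omega^{-2}\varepsilon^{-1}\ln^3T)=O(\varepsilon\sqrt T\ln^3T)=o(\sqrt T).
$$

The probes in item 3 obey the same bound.

In item 3, we have $|u-u^\star|\le\omega\sqrt\varepsilon$. By (11), each of the $2pn$ further evaluations costs $(\frac12+o(1))\omega^2$. Since $\hat\sigma\to\sigma_{\mathcal L}$, the first claim follows.

Now condition on the history before these evaluations, with all measurements so far accurate. The noise in $(\bar y^+-\bar y^-)/(2\omega)$ is a centered vector $\chi$ with

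$$
\mathbb E|\chi|^2=\frac{p\hat\sigma^2}{2n\omega^2}\le\frac{p\hat\sigma}{\sqrt T}.
$$

The remainder in (10) and the error of the Newton step each contribute $O(\varepsilon^{3/2}\omega)$ to $\hat u$. The central differences contribute $O(\omega^{1+\alpha})$. All of these are $o(T^{-1/4})$. Thus $\hat u-u^\star=\hat H^{-1/2}\chi+o(T^{-1/4})$ before the replacement in item 4. The replacement can only reduce the error, because $u^\star=o(\Delta)$. ∎

**Stage 3 (Approach to the boundary).** If $a=0$, play $x_0+E\hat u$ until the end. Otherwise, probe $\hat u$ with accuracy $T^{-1/2}\ln^2T$, ending at $x(\hat u,v_0)$. On $\mathcal G$, the unknown vector

$$
\theta\doteq-\sqrt T\,f_{\mathcal A}(x(\hat u,v_0))
$$

lies in $[0,\bar K]^a$, where $\bar K\doteq2\ln^2T$. Set $\zeta\doteq2\varepsilon\bar K=o(1)$. To *play the level* $\ell\in[0,2\bar K]^a$ means to evaluate $x(\hat u,\,v_0+(\ell-\zeta\mathbf 1)/\sqrt T)$. By (9), this point satisfies

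$$
\ell-\theta-2\zeta\mathbf 1\le\sqrt T\,f_{\mathcal A}\le\ell-\theta.\tag{12}
$$

In particular, it is safe if $\ell\le\theta$. The policy records

$$
Z_t\doteq\ell_t-\sqrt T\,y_{\mathcal A,t}=\theta-\sqrt T\,M_{\mathcal A,t}+b_t,\qquad|b_t|_\infty\le2\zeta.\tag{13}
$$

The actions enter (13) only through the vanishing bias $b_t$. This is why their adaptivity incurs no information gain factor.

Let $\xi>0$ be a tolerance, chosen in Lemma 6. Set $K\doteq\xi^{-2}$ and $n_b\doteq\lceil\xi^{-3}\rceil$, and let $\bar Z_n$ be the mean of the first $n$ records.

1. Play the first $n_1\doteq\lceil\xi T\rceil$ levels as follows. Start with $0$. After $n=1,2,4,\dots$ steps, switch to $\mathrm{clip}_{\bar K}(\bar Z_n-2(T/n)^{3/4}\mathbf 1)$. At the end, set $\ell^0\doteq\mathrm{clip}_{\bar K}(\bar Z_{n_1}-\frac K2\mathbf 1)$.
2. Round the entries of $\hat\lambda$ up to positive multiples of $\xi$, obtaining $\lambda'$. Let $\delta'\doteq\delta-C_1\sqrt\xi$. For weights $\lambda'$ and covariance $(1+\xi)S$, select a $\delta'$-safe $K$-rule $\tilde\ell$ whose worst-case cost is within $\xi$ of $\kappa_K(\delta')$.
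3. Play $n_b$ blocks of $\lceil T/n_b\rceil$ steps. After each block, divide the block mean of $Z_t-\ell^0$ by $n_b$ and add independent $\mathcal N(0,\xi S/n_b)$ noise. Use the result as the next increment of a path $Y$ over a time interval of length $1/n_b$. Interpolate by a Brownian bridge of covariance $(1+\xi)S$, and feed $Y$ to the rule. In block $i+1$, play $\ell^0+\max_{s\le i/n_b}\tilde\ell_s$.

**Lemma 6 (Cost of the back-off).** There are a constant $C_1$ and a sequence $\xi=\xi_T\to0$, both independent of $F$, with the following properties. Condition on any history in $\mathcal G$ up to the first level. For all $F\in\mathcal F$, the probability that $\ell_t\le\theta$ fails for some $t$ is at most $\delta-T^{-2}$. In the regular case,

$$
\mathbb E\Big[T^{-1}\sum_t\lambda_{\mathcal A}^\top(\theta-\ell_t)_+\Big]\le\kappa(\delta;\lambda^\circ_{\mathcal A},S)+o(1).\qquad\square
$$

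*Proof.* We call the left-hand side the cost. By Chebyshev's inequality, the level chosen after $n$ steps of item 1 exceeds $\theta$ in some entry with probability $O(\sqrt{n/T})$. It is played at most $n$ times and contributes $O((n/T)^{1/4})$ to the cost. Summed over dyadic $n\le n_1$, the failure probability is $O(\sqrt\xi)$ and the cost is $O(\xi^{1/4})+o(1)$.

Next, $\mathbb E|\bar Z_{n_1}-\theta|^2=O(1/\xi)$. The event $|\bar Z_{n_1}-\theta|_\infty>K/2$ thus has probability $O(\xi^3)$. All later levels are at least $\ell^0$, so this event contributes $O(\mathbb E|\bar Z_{n_1}-\theta|^2/K)=O(\xi)$ to the cost. Outside it, $\theta'\doteq\theta-\ell^0$ lies in $[0,K]^a$.

Fix $\xi$ for the moment. By the central limit theorem, the contribution of the measurement noise to an increment of $Y$ converges weakly to $\mathcal N(0,S/n_b)$. After the Gaussian noise is added, the densities converge pointwise. By Scheffé's lemma, they converge in total variation. The bias in (13) causes only a vanishing shift.

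Given the past, each increment is therefore within $o(1)$ of $\mathcal N(\theta'/n_b,(1+\xi)S/n_b)$ in total variation. This error is uniform in $F$, $\theta'$, and the rule. Hence $Y$ can be coupled to the process of Definition 1, with drift $\theta'$ and covariance $(1+\xi)S$, outside an event of probability $o(1)$. Let $\xi_T\to0$ so slowly that this probability is at most $\xi^3$ for each of the finitely many possible sets $\mathcal A$, and that $K\le\bar K$.

The total failure probability is at most $\delta'+O(\sqrt\xi)$, with a constant depending only on $\Sigma$. A large $C_1$ gives the first claim.

For the cost of item 3, the first block contributes $O(K/n_b)=O(\xi)$, and a failed coupling contributes $O(K\xi^3)=O(\xi)$. For $i\ge1$, the shortfall $(\theta-\ell_t)_+$ in block $i+1$ is at most that of the rule at any time in $[(i-1)/n_b,i/n_b]$. The total cost is thus at most

$$
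(1+o(1))\sqrt{1+\xi}\ \kappa(\delta';\lambda',S)+o(1),
$$

where we used that both $\lambda'$ and $\lambda_{\mathcal A}$ tend to $\lambda_{\mathcal A}^\circ>0$. Continuity in $\delta$, together with monotonicity and homogeneity in $\lambda$, gives the second claim. ∎

*Proof of Theorem 1 a).* For all $F\in\mathcal F$, Lemmas 3 and 4 show that on $\mathcal G$ only the levels of Stage 3 can be unsafe. By (12) and Lemma 6, the policy is $\delta$-safe.

Consider the regular case. The complement of $\mathcal G$ contributes $O(1/T)$ to the expected regret. Stages 1 and 2 contribute at most $(\frac12p\sigma_{\mathcal L}+o(1))\sqrt T$.

Stage 3 makes at most $T$ evaluations, all with $u=\hat u$. By Lemma 5, the first term of (11) contributes at most another $(\frac12p\sigma_{\mathcal L}+o(1))\sqrt T$. The other terms contribute $O(\sqrt T/\ln T)$ during the probe. By (12) and Lemma 6, they contribute at most $(\kappa+o(1))\sqrt T+O(\zeta\sqrt T)$ afterwards. The sum is $(C(F^\circ,\delta)+o(1))\sqrt T$. ∎

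## V. EXAMPLE

Let $\mathcal X=[-2,2]^d$, use the Matérn kernel with $\nu=5/2$, and consider

$$
g(x)=e_1^\top x,\qquad f(x)=\tfrac12(|x|^2-1),\qquad x_{\rm safe}=0,
$$

with standard Gaussian noise. For any $B$ above the two RKHS norms, this instance is regular with $x^\star=e_1$, $\lambda=1$, and $\sigma_{\mathcal L}=\sqrt2$. Hence

$$
C=\sqrt2\,(d-1)+\kappa_0(\delta).
$$

For the value $\delta=0.001$ used in [1], Lemma 1 gives $6.18\le\kappa_0\le8.31$. The approximation in (1) is $2\beta_{\rm WK}\approx7.80$. For $d\le5$, the back-off thus costs more than the search for the optimum.

For comparison, at $d=5$ the worst-case regret over the RKHS ball is at least of order $T^{3/4}$, even without constraints [12].

## VI. CONCLUSIONS

We determined the leading term of the local minimax regret of safe BO at every regular instance, for any number of constraints and every safety level. It is the sum of a search cost and a back-off cost, and both are fixed by the noise covariance, the multipliers, and the dimension. For small $\delta$, the optimal back-off cost agrees with that of the Wiener kernel error bound of [1], although safety is required over a whole adaptive run.

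The result is asymptotic and assumes a known horizon. The lower bound is for Gaussian noise, so other known laws may permit less regret. The policy is built to attain the constant, and its lower-order terms are large. Finding a GP acquisition rule that attains the same constant and performs well at moderate horizons remains open.

## APPENDIX

### A. Proof of Lemma 2

The map $(F,x,\lambda_{\mathcal A})\mapsto(\nabla\mathcal L(x),f_{\mathcal A}(x))$ is $C^1$ by Assumption 1. By Definition 3, its Jacobian in $(x,\lambda_{\mathcal A})$ is nonsingular at $(F^\circ,x^\circ,\lambda^\circ_{\mathcal A})$. The implicit function theorem gives a $C^1$ branch of zeros $(x_F,\lambda_F)$, with positive multipliers on $\mathcal A$. Define $r$ by (3) using this branch. Then

$$
r(x)=\mathcal L(x_F)-\mathcal L(x)+\lambda^\top(-f(x))_++\rho|f(x)_+|^2 .
$$

*Part c).* The matrix $-\nabla^2\mathcal L^\circ(x^\circ)$ is positive definite on $\ker Df^\circ_{\mathcal A}(x^\circ)$. Hence $Q\succ0$ for all $\rho$ at least some $\rho_1$.

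Fix such a $\rho$ and $\xi\in(0,1)$. On a small open ball $\mathcal U$ around $x^\circ$, and for $F$ near $F^\circ$, we have $\rho|f_j|\le\xi\lambda_j$ for $j\in\mathcal A$. Therefore

$$
r-(1-\xi)\lambda^\top(-f)_+\ge\mathcal L(x_F)-\mathcal L+\rho|f_{\mathcal A}|^2\quad\text{on }\mathcal U .
$$

The right-hand side and its gradient vanish at $x_F$. After shrinking both neighborhoods, its Hessian is at least $(1-\xi)Q$. This proves the inequality of c) on $\mathcal U$.

In particular, for $\rho=\rho_1$, we have $r^\circ>0$ on a punctured ball around $x^\circ$. The points outside this ball with $r^\circ\le0$ form a compact set of unsafe points. On that set, $|f^\circ_+|$ is bounded away from zero. So there is $\rho_0\ge\rho_1$ such that $r^\circ>0$ on $\mathcal X\setminus\{x^\circ\}$ for all $\rho\ge\rho_0$.

By compactness and continuity, $r\ge r_0>0$ outside $\mathcal U$ for all $F$ near $F^\circ$. This proves c). It also shows that $x_F$ is the unique safe maximizer.

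*Part a).* This follows from c), because $r=g(x^\star)-g$ at safe points and both $|x-x^\star|$ and $|f|$ are bounded.

*Part b).* Choose $n$ with $Df^\circ_{\mathcal A}(x^\circ)n=-\mathbf 1$, taking $n=0$ if $a=0$. There is $t_0>0$ such that, for $x$ near $x^\circ$, $F$ near $F^\circ$, and $0\le t\le t_0$,

$$
f_{\mathcal A}(x+tn)\le f_{\mathcal A}(x)-\tfrac t2\mathbf 1,
$$

while the other constraints stay below a negative constant.

Follow the path of Definition 3 for $F^\circ$ up to a fixed, strictly safe point $x'$ close to $x^\circ$. Continue along straight segments to $x'+t_0n$, then to $x^\star+t_0n$, and then to $x^\star+2sn$. Before the last segment, the safety margin is positive uniformly in $F$. On the last segment, it is at least $s$. This proves b). Taking $s=0$ gives the path required in Definition 3, so $F$ is regular. ∎
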